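# A Short Proof of a Bernstein-type Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maurer's Bernstein-type bound on the generalization error of L2-regularized classification is proved by comparing the empirical minimizer with the population minimizer. The argument uses only convexity and textbook inequalities. It also removes all differentiability assumptions and, for Lipschitz losses, gives the optimal dependence on the regularization parameter.

**Keywords:** generalization, regularization, concentration, Bernstein inequality

## 1. Introduction and Main Results

We consider the learning algorithm

$$g(\mathbf x)=\arg\min_{w\in H}\ \frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle)+\lambda\|w\|^2 . \tag{1}$$

Here $H$ is a real Hilbert space with unit ball $\mathbb B$, the loss $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=1$, and $0<\lambda<1$. The sample $\mathbf x=(x_1,\dots,x_n)$ has law $\mu^n$, where $\mu$ is a probability measure on $\mathbb B$. For measurability we adopt the usual convention that $\mu$ is Borel and carried by a separable subspace. The generalization error is the random variable

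$$\Delta(\mathbf x)=E_{x\sim\mu}\big[\ell(\langle x,g(\mathbf x)\rangle)\big]-\frac1n\sum_{i=1}^n\ell(\langle x_i,g(\mathbf x)\rangle),$$

and $\sigma^2(\Delta)$ denotes its variance.

Uniform convergence (Bartlett and Mendelson (2002)) and uniform stability (Bousquet and Elisseeff (2002)) both give worst-case bounds on $\Delta$ of order $1/\sqrt n$. Maurer (2017a, Theorem 2) showed that, up to terms of order $1/n$, $\Delta$ obeys the tail bound of a centered normal variable with the same variance. To state his result let $I=[-\lambda^{-1/2},\lambda^{-1/2}]$.

**Theorem 1 (Maurer)** *Suppose $\ell\in C^3(\mathbb R)$. Let $c',c'',c'''$ be the suprema of $|\ell'|,|\ell''|,|\ell'''|$ on $I$, and let $M=\max\{1,c',c''\}$. For $\delta\in(0,1/e)$, with probability at least $1-\delta$,*

$$\Delta\le\frac{\alpha_1}{n}+\sqrt{2\sigma^2(\Delta)\ln(1/\delta)}+\frac{\alpha_2\ln(1/\delta)}{n},$$

*where $\alpha_1=2M^2/\lambda^{3/2}$ and $\alpha_2=(68/\lambda^3+24c'''/\lambda^4)M^3$.*

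The original proof has two substantial parts. It bounds the mixed second differences of $\Delta$ by differentiating the implicit function $g$ twice. It then applies a concentration inequality for functions of bounded interaction (Maurer (2017b)), which rests on the entropy method and on a bound for the bias of the Efron-Stein inequality. We use neither part, and obtain the following stronger statement.

**Theorem 2** *Let $c>0$ be a Lipschitz constant of $\ell$ on $I$. For $\delta\in(0,1/e)$, with probability at least $1-\delta$,*

$$\Delta\le\sqrt{2\sigma^2(\Delta)\ln(1/\delta)}+\left(\frac13+\frac{33c^2}{\lambda}\right)\frac{\ln(1/\delta)}{n}.$$

Theorem 1 follows, with its stated constants, by taking $c=M$, because

$$\frac13+\frac{33M^2}{\lambda}\le\frac{68M^3}{\lambda^3}\le\alpha_2 .$$

Our approach has two limitations.

1. It exploits the form of the minimization problem (1). It does not recover Maurer's concentration inequality for general functions.
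2. It says nothing about the second differences of $\Delta$. These have other uses, such as the estimation of $\sigma^2(\Delta)$ from data (Maurer and Pontil (2018)).

In return, Theorem 2 applies to every loss admitted in (1), since a finite convex function is Lipschitz on $I$. In particular it covers the hinge loss. The differentiability requirement and the dependence on $\lambda$ were both singled out as problems in Maurer (2017a). If $\ell$ is globally Lipschitz and $\lambda=n^{-p}$, the last term now tends to zero for all $p<1$, whereas Theorem 1 in general needs $p<1/4$.

The order $1/\lambda$ cannot be improved. Take $\ell(z)=\max\{1-z,0\}$, so that $c=1$. Fix $n\ge1/(2\lambda)$ and let $\mu$ be uniform on $N$ orthonormal vectors. If the $x_i$ are distinct, coordinatewise minimization gives $g=(2\lambda n)^{-1}\sum_ix_i$, and hence $\Delta=(1-n/N)/(2\lambda n)$. As $N\to\infty$ this event has probability tending to one while $\Delta$ stays uniformly bounded, so $\sigma^2(\Delta)\to0$. Letting $\delta\to1/e$, we see that any valid coefficient of $\ln(1/\delta)/n$ in Theorem 2 is at least $1/(2\lambda)$.

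The idea of the proof is to replace $g$ by the minimizer of the regularized true risk. This turns $\Delta$ into an average of independent variables, at the cost of a non-negative remainder of order $1/(\lambda n)$. The average therefore has almost the same standard deviation as $\Delta$, and the classical Bernstein inequality applies to it. Combining the two parts by a union bound would put $\ln(2/\delta)$ into the leading term, so we add their conditional expectations instead.

Each ingredient has a precedent, and our contribution is to combine them into a proof of Theorems 1 and 2. The decomposition is familiar from model selection (see Arlot and Massart (2009)). Proposition 4 below, which bounds the remainder, is a variant of the fast rate of Sridharan et al. (2008). We prove it with the convexity argument that van de Geer (2007) uses in place of peeling. The final step expresses known properties of the conditional value at risk: it dominates the quantile, is subadditive, and is dominated by the Chernoff bound (Rockafellar and Uryasev (2000), Ahmadi-Javid (2012), Pinelis (2013)).

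For general uniformly stable algorithms, Klochkov and Zhivotovskiy (2021) and Nguyen-Cung and Nguyen (2026) also split the generalization error into an independent sum and a remainder. They obtain bounds in terms of the second moment or variance of the loss. They control the remainder by moment inequalities for dependent sums, which are not needed here.

Section 2 proves Theorem 2. Appendix A recalls the proofs of two of the standard inequalities, and Appendix B lists the notation.

## 2. Proofs

For $w\in H$ define

$$F(w)=E_{x\sim\mu}\big[\ell(\langle x,w\rangle)\big]+\lambda\|w\|^2,\qquad \hat F(w)=\frac1n\sum_i\ell(\langle x_i,w\rangle)+\lambda\|w\|^2,$$

and put $\Gamma=F-\hat F$. Then $g$ minimizes $\hat F$, $\Delta=\Gamma(g)$, and $E[\Gamma(w)]=0$ for each fixed $w$. Let $W=\{w:\|w\|\le\lambda^{-1/2}\}$, so that $\langle x,w\rangle\in I$ whenever $x\in\mathbb B$ and $w\in W$. We use three textbook facts (see McDiarmid (1998), Boucheron et al. (2013), and Appendix A).

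**Theorem 3** *(i) (Bernstein) If $S$ is a sum of independent, bounded, centered variables, each at most $a>0$, then for $0<\beta<3/a$*

$$\ln E\big[e^{\beta S}\big]\le\frac{\beta^2\sigma^2(S)}{2(1-\beta a/3)}.$$

*(ii) (Bounded differences) If a measurable function $Y(\mathbf x)$ changes by at most $d>0$ when any one $x_i$ is replaced, then for $s>0$*

$$\Pr\big\{Y\ge E[Y]+d\sqrt{ns/2}\big\}\le e^{-s}.$$

*(iii) (Symmetrization and contraction) If $V\subseteq W$ is non-empty and the $\epsilon_i$ are independent uniform signs, independent of $\mathbf x$, then*

$$E\sup_{w\in V}\Gamma(w)\le\frac{2c}{n}\,E\sup_{w\in V}\Big\langle\sum_i\epsilon_ix_i,\,w\Big\rangle .$$

The function $F$ is continuous and strongly convex, so it has a unique minimizer $w^*$. For $\tau\in(0,1)$, evaluating $F$ at $(1-\tau)w^*+\tau w$ gives

$$F(w^*)\le(1-\tau)F(w^*)+\tau F(w)-\lambda\tau(1-\tau)\|w-w^*\|^2 .$$

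Rearranging, dividing by $\tau$ and letting $\tau\to0$, we obtain

$$F(w)-F(w^*)\ge\lambda\|w-w^*\|^2. \tag{2}$$

Since $\ell\ge0$ and $F(0)=\hat F(0)=1$, both $w^*$ and $g$ lie in $W$. We write

$$\Delta=S+R,\qquad S=\Gamma(w^*),\qquad R=\Gamma(g)-\Gamma(w^*).$$

The vector $w^*$ is not random, so $S$ is the sum of the independent centered variables $\big(E_x[\ell(\langle x,w^*\rangle)]-\ell(\langle x_i,w^*\rangle)\big)/n$. Each of them is at most $F(w^*)/n\le1/n$. Thus Theorem 3 (i) applies to $S$ with $a=1/n$. The remainder $R$ is controlled as follows.

**Proposition 4** *Let $b=6c^2/(\lambda n)$. Then $R\ge0$, and $\Pr\{R>b(1+s)\}\le e^{-s}$ for all $s>0$.*

**Proof** We have $R=[F(g)-F(w^*)]+[\hat F(w^*)-\hat F(g)]$, and both brackets are non-negative. Now fix $s>0$, define $\rho>0$ by $\lambda\rho^2=b(1+s)$, and set

$$V=\{w\in W:\|w-w^*\|\le\rho\},\qquad Y=\sup_{w\in V}\big(\Gamma(w)-\Gamma(w^*)\big).$$

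Both $\Gamma(w^*)$ and $\langle\sum_i\epsilon_ix_i,w^*\rangle$ are centered, and $E\|\sum_i\epsilon_ix_i\|^2\le n$. So Theorem 3 (iii) gives

$$E[Y]\le\frac{2c}{n}E\sup_{w\in V}\Big\langle\sum_i\epsilon_ix_i,\,w-w^*\Big\rangle\le\frac{2c\rho}{n}E\Big\|\sum_i\epsilon_ix_i\Big\|\le\frac{2c\rho}{\sqrt n}.$$

For $w\in V$ and $x\in\mathbb B$ we have $|\ell(\langle x,w\rangle)-\ell(\langle x,w^*\rangle)|\le c\rho$, so replacing one $x_i$ changes $Y$ by at most $2c\rho/n$. By Theorem 3 (ii) and the Cauchy-Schwarz inequality, with probability at least $1-e^{-s}$,

$$Y<\frac{c\rho\,(2+\sqrt{2s})}{\sqrt n}\le c\rho\sqrt{\frac{6(1+s)}{n}}=\lambda\rho^2. \tag{3}$$

Whenever (3) holds, $g\in V$. Otherwise the segment from $w^*$ to $g$ would contain a point $w\in V$ with $\|w-w^*\|=\rho$. As $\hat F$ is convex and minimal at $g$, we would have $\hat F(w)\le\hat F(w^*)$, and (2) would give

$$\lambda\rho^2\le F(w)-F(w^*)\le\Gamma(w)-\Gamma(w^*)\le Y,$$

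contradicting (3). Hence (3) implies $R\le Y<\lambda\rho^2=b(1+s)$. ∎

**Proof [of Theorem 2]** Let $t=\ln(1/\delta)>1$ and write $z_+=\max\{z,0\}$. Integrating the tail bound of Proposition 4 gives

$$E\big[(R-b)_+^2\big]\le b^2\int_0^\infty2se^{-s}ds=2b^2,\qquad E\big[(R-b(1+t))_+\big]\le b\int_t^\infty e^{-s}ds=be^{-t}.$$

Since $R\ge0$, we get $\sigma^2(R)\le E[(R-b)^2]\le b^2+2b^2$. The triangle inequality in $L_2$ then yields

$$\sigma(S)\le\sigma(\Delta)+\sqrt3\,b. \tag{4}$$

Let $A$ be any event with $\Pr A\ge e^{-t}$. Every non-negative variable $X$ satisfies $E[X\mid A]\le e^tE[X]$, so

$$E[R\mid A]\le b(1+t)+e^tE\big[(R-b(1+t))_+\big]\le b(2+t). \tag{5}$$

For the same reason, and by Jensen's inequality, $\exp(\beta E[S\mid A])\le E[e^{\beta S}\mid A]\le e^tE[e^{\beta S}]$. We take logarithms and apply Theorem 3 (i) with $1/\beta=\theta+1/(3n)$, where $\theta>0$ is arbitrary. This gives

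$$E[S\mid A]\le\frac{t}{3n}+\inf_{\theta>0}\left(t\theta+\frac{\sigma^2(S)}{2\theta}\right)=\frac{t}{3n}+\sigma(S)\sqrt{2t}. \tag{6}$$

Add (5) and (6) and substitute (4). Since $\sqrt{6t}+2+t\le11t/2$ for $t\ge1$,

$$E[\Delta\mid A]\le\sigma(\Delta)\sqrt{2t}+\frac{t}{3n}+b\big(\sqrt{6t}+2+t\big)\le\sigma(\Delta)\sqrt{2t}+\left(\frac1{3n}+\frac{11b}{2}\right)t=:q .$$

As $11b/2=33c^2/(\lambda n)$, the number $q$ is the bound claimed in the theorem. If the event $\{\Delta>q\}$ had probability at least $e^{-t}$, we could take it for $A$ and obtain $q<E[\Delta\mid A]\le q$. Therefore $\Pr\{\Delta>q\}<e^{-t}=\delta$. ∎

## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155:1105–1123, 2012.

S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *Journal of Machine Learning Research*, 10:245–279, 2009.

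P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2103.12024.

A. Maurer. A second-order look at stability and generalization. *Proceedings of Machine Learning Research*, 65:1461–1475, 2017a.

A. Maurer. A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191, 2017b.

A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. arXiv:1803.03934, 2018.

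C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

I. Pinelis. An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. arXiv:1310.6025, 2013.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*, pages 1545–1552, 2008.

S. van de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes–Monograph Series*, 55:121–134, 2007.

## Appendix A. Standard inequalities

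Part (ii) of Theorem 3 is McDiarmid's inequality in its usual form. We recall the classical proofs of the other two parts, so that their constants can be checked.

**Proof [of Theorem 3 (i)]** The function $\phi(z)=(e^z-1-z)/z^2=\int_0^1(1-r)e^{rz}dr$ is increasing. For $0\le z<3$,

$$\phi(z)=\sum_{k\ge0}\frac{z^k}{(k+2)!}\le\frac12\sum_{k\ge0}\Big(\frac z3\Big)^k=\frac1{2(1-z/3)}.$$

A centered summand $X\le a$ satisfies $E[e^{\beta X}]=1+\beta^2E[X^2\phi(\beta X)]\le\exp\big(\beta^2\sigma^2(X)\phi(\beta a)\big)$. Multiplying over the summands gives the claim. ∎

**Proof [of Theorem 3 (iii)]** Let $\mathbf x'$ be an independent copy of $\mathbf x$. By Jensen's inequality, and because exchanging $x_i$ with $x_i'$ preserves the joint law,

$$E\sup_{w\in V}\Gamma(w)\le\frac1nE\sup_{w\in V}\sum_i\epsilon_i\big(\ell(\langle x_i',w\rangle)-\ell(\langle x_i,w\rangle)\big)\le\frac2nE\sup_{w\in V}\sum_i\epsilon_i\ell(\langle x_i,w\rangle).$$

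For a bounded function $h$ on $V$, a point $x\in\mathbb B$ and a single uniform sign $\epsilon$,

$$\begin{aligned}2E\sup_{w\in V}\big[h(w)+\epsilon\,\ell(\langle x,w\rangle)\big]&=\sup_{v,w\in V}\big[h(v)+h(w)+\ell(\langle x,v\rangle)-\ell(\langle x,w\rangle)\big]\\&\le\sup_{v,w\in V}\big[h(v)+h(w)+c\,|\langle x,v-w\rangle|\big]\\&=2E\sup_{w\in V}\big[h(w)+\epsilon\,c\langle x,w\rangle\big].\end{aligned}$$

In the last step the absolute value can be dropped by symmetry in $v$ and $w$. Conditioning on the sample and the other signs, we use this to replace $\ell(\langle x_i,w\rangle)$ by $c\langle x_i,w\rangle$ for $i=1,\dots,n$ in turn. ∎

## Appendix B. Table of notation

| Symbol | Meaning | Section |
|---|---|---|
| $H,\ \mathbb B,\ \mu$ | Hilbert space, its unit ball, law of the data | 1 |
| $\ell,\ \lambda$ | loss, regularization parameter | 1 |
| $g,\ \Delta$ | empirical minimizer, generalization error | 1 |
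| $\sigma^2,\ \sigma$ | variance, standard deviation | 1, 2 |
| $I,\ c$ | $[-\lambda^{-1/2},\lambda^{-1/2}]$, Lipschitz constant of $\ell$ on $I$ | 1 |
| $F,\ \hat F,\ \Gamma$ | regularized true and empirical risks, their difference | 2 |
| $W,\ w^*$ | ball of radius $\lambda^{-1/2}$, minimizer of $F$ | 2 |
| $S,\ R$ | independent sum $\Gamma(w^*)$, remainder $\Delta-S$ | 2 |
| $b$ | scale $6c^2/(\lambda n)$ of the remainder | 2 |
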